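\documentclass[a4paper,oneside,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Weighted scoring rules and optimal tests for time series forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing which of two density forecasts is correct on a region of interest, when nothing is assumed outside this region. For independent observations, the test based on the censored likelihood rule is known to be minimax and even uniformly most powerful. We solve the problem, for every sample size and level, when forecasts and regions depend on the past in an arbitrary way. First, we construct an exact minimax test, as well as a most powerful test against each alternative. Second, we give a necessary and sufficient condition for a uniformly most powerful test to exist, and characterize all such tests. The censored likelihood test can lose almost all of the attainable minimal power, although no test reduces both of its error probabilities by a factor larger than two. For GARCH forecasts with a fixed loss threshold we obtain the minimax test in closed form. It applies the censored likelihood rule to smaller, data-dependent regions.
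\end{abstract}

\section{Introduction}

Density forecasts are commonly ranked by proper scoring rules \citep{gr}. When only a part of the range of outcomes matters, for example large losses, one uses weighted rules such as the censored likelihood rule of \citet{diks}. \citet{lerch} pointed out that, by the Neyman--Pearson lemma, weighting cannot increase power if one of two forecasts is correct everywhere.

\citet{hk} therefore proposed hypotheses which specify the true density only on the region of interest. For independent and identically distributed observations they showed that the censored likelihood test is minimax, and that it is uniformly most powerful (UMP) for one observation. They left open whether it is UMP for larger samples. This is answered by the localized Neyman--Pearson lemma of \citet{punder}, which is the strongest earlier result known to us and allows forecasts and regions to vary in time.

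In both results the critical value is a quantile of the null distribution of the score difference. This presupposes that the null hypothesis determines that distribution. For time series it typically does not. An observation outside the region is censored when today's score is computed, but it enters tomorrow's forecast. The unspecified part of the density thus controls how informative later observations will be. This happens for autoregressive and GARCH forecasts with a fixed threshold, and when parameters are estimated on a rolling window.

In this paper we solve the testing problem under arbitrary dependence of this kind. Our main contributions are an exact minimax test (Theorem~\ref{th:minimax}), which extends the theorem of \citet{hk} to all such forecasts, and a characterization of the UMP tests together with a criterion for their existence (Theorem~\ref{th:ump}). Neither result needs stationarity, a Markov property, moment conditions or asymptotics. Under a support condition, the sufficient condition behind the localized Neyman--Pearson lemma turns out to be necessary (Proposition~\ref{prop:threshold}). We also give sharp bounds on the loss incurred by the censored likelihood test (Theorem~\ref{th:loss}), and work out the comparison of normal and $t$-GARCH forecasts (Theorem~\ref{th:garch}).

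Several of our tools come from other fields. The censored likelihood is a partial likelihood in the sense of \citet{cox}. Passing a conditional level from one stage to the next is the conditional error principle of adaptive clinical trials \citep{ph,bpb,ms}; see \citet{bb} for optimized two-stage versions and \citet{kvm} for a general treatment. Backward recursions for minimax sequential tests appear in \citet{fzp}, and \citet{bhlp} obtain error exponents against adaptively chosen distributions. The martingale domination in Lemma~\ref{lem:dp} is of the kind used by \citet{rrlk}, and one of our proofs relies on the idea of \citet{kuhn} to write a behaviour strategy as a mixture of pure strategies.

Section~\ref{sec:setting} introduces the setting and Section~\ref{sec:tests} states the general results. Section~\ref{sec:garch} treats GARCH forecasts, and Section~\ref{sec:discuss} contains a discussion. All proofs are collected in Section~\ref{sec:proofs}.

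\section{Weighted scoring rules for time series}\label{sec:setting}

Let $\cX$ be a Polish space with a $\sigma$-finite Borel measure $\mu$. Passing to an equivalent measure, we take $\mu$ to be a probability. We observe $X_1,\ldots,X_n\in\cX$ and write $x^t=(x_1,\ldots,x_t)$. Functions and sets are understood to be jointly measurable in all arguments, and ``a.e.'' refers to products of $\mu$.

For each time $t$ and history $h=x^{t-1}$ we are given a region of interest $A_t(h)\subset\cX$ and two forecast densities $p_{0,t}(\cdot|h)$, $p_{1,t}(\cdot|h)$, with associated measures $P_{0,t}$, $P_{1,t}$. We often suppress $h$. Our only assumption is that $p_{j,t}>0$ on $A_t$ and $P_{j,t}(A_t^c)>0$, which makes the censored likelihood rule
\[ S^{CSL}(p,x;1_A)=-1_A(x)\log p(x)-1_{A^c}(x)\log P(A^c)\]
finite for both forecasts. Covariates can be included as observations for which $A_t=\emptyset$.

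The {\sl censored observation} is $Y_t=X_t$ if $X_t\in A_t$, and $Y_t=*$ otherwise. Let $Q_{j,t}(dy|h)$ be its distribution on $A_t\cup\{*\}$ under forecast $j$. Then $\ell_t=dQ_{1,t}/dQ_{0,t}$ equals $p_{1,t}/p_{0,t}$ on $A_t$ and $P_{1,t}(A_t^c)/P_{0,t}(A_t^c)$ at $*$. The total score difference is
\[ T=\sum_{t=1}^n\big(S^{CSL}(p_{0,t},X_t;1_{A_t})-S^{CSL}(p_{1,t},X_t;1_{A_t})\big)=\sum_{t=1}^n\log\ell_t(X^{t-1},Y_t).\]

With $p_t$ denoting the true conditional density of $X_t$ given $X^{t-1}$, we test
\begin{equation}\label{eq:problem}
H_0:\ p_t1_{A_t}=p_{0,t}1_{A_t}\ \text{ for all }t\qquad\text{vs.}\qquad H_1:\ p_t1_{A_t}=p_{1,t}1_{A_t}\ \text{ for all }t.
\end{equation}
The nuisance parameter is a sequence $\nu=(\nu_1,\ldots,\nu_n)$ of densities $\nu_t(\cdot|h)$ which vanish on $A_t(h)$. The hypothesis $H_j$ consists of the laws $P_j^\nu$ with conditional densities $p_{j,t}1_{A_t}+P_{j,t}(A_t^c)\nu_t$, and we write $E_j^\nu$ for the expectation. For every $\nu$,
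\begin{equation}\label{eq:lr}
dP_1^\nu=e^T\,dP_0^\nu .
\end{equation}
We reserve $\kappa$ for the choice $\kappa_t=1_{A_t^c}/\mu(A_t^c)$. The laws $P_j^\kappa$ are equivalent to $\mu^{\otimes n}$.

A bounded function $f(h,x)$ on $\cX^{t-1}\times\cX$ gives rise to three functions $\overline f$, $\underline f$, $f^\nu$ of the history and the censored observation. Each equals $f(h,y)$ for $y\in A_t(h)$, while
\[ \overline f(h,*)=\esssup_{x\notin A_t(h)}f(h,x),\qquad \underline f(h,*)=\essinf_{x\notin A_t(h)}f(h,x),\qquad f^\nu(h,*)=\int f(h,x)\,\nu_t(x|h)\,d\mu(x).\]
These are measurable, since for instance $\overline f(h,*)>c$ if and only if $\mu\{x\notin A_t(h):f(h,x)>c\}>0$.

\section{Optimal tests}\label{sec:tests}

Fix $\alpha\in(0,1)$. A test $\phi:\cX^n\to[0,1]$ has {\sl level} $\alpha$ if $E_0^\nu\phi\le\alpha$ for all $\nu$, and it is {\sl similar} if $E_0^\nu\phi=\alpha$ for all $\nu$. A level-$\alpha$ test is {\sl minimax} if it maximizes the minimal power $\rho(\phi)=\inf_\nu E_1^\nu\phi$ among all level-$\alpha$ tests. By a {\sl censored likelihood test} we mean any test which, for some $c\in\R$, equals $1$ a.e.\ on $\{T>c\}$ and $0$ a.e.\ on $\{T<c\}$.

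We construct tests from a backward and a forward recursion. Let $\M$ denote either the operation $f\mapsto\underline f$, or the operation $f\mapsto f^\nu$ for a fixed $\nu$. For $u\in[0,1]$ put $R_n(x^n;u)=u$, and for $t=n,\ldots,1$ let
\begin{align}
G_t(h,y;u)&=\big(\M R_t(\,\cdot\,;u)\big)(h,y),\notag\\
R_{t-1}(h;u)&=\max\Big\{\int G_t\big(h,y;e(y)\big)\,Q_{1,t}(dy|h):\ 0\le e\le1,\ \int e(y)\,Q_{0,t}(dy|h)\le u\Big\}.\label{eq:backward}
\end{align}
One may think of $R_t(x^t;u)$ as the power which can still be secured after time $t$ with a remaining level $u$.

The maximum has an explicit solution. By Lemma~\ref{lem:step} below, $G_t$ is concave in its last argument. Using its left derivative, set
\[ \Lambda_t(h,y,v)=\ell_t(h,y)\,\partial_vG_t(h,y;v),\qquad v\in(0,1),\]
and let $m$ be the product of $Q_{0,t}(\cdot|h)$ and Lebesgue measure on $(0,1)$. Let $k\in[0,\infty]$ be minimal with $m(\Lambda_t>k)\le u$, and let $\gamma\in[0,1]$ be minimal with $m(\Lambda_t>k)+\gamma\,m(\Lambda_t=k)=u$. A maximizer in (\ref{eq:backward}) is
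\begin{equation}\label{eq:allocation}
e_t(h,y;u)=\int_0^1\big(1\{\Lambda_t(h,y,v)>k\}+\gamma\,1\{\Lambda_t(h,y,v)=k\}\big)\,dv .
\end{equation}
The test is the terminal value $\alpha_n$ of the forward recursion
\begin{equation}\label{eq:forward}
\alpha_0=\alpha,\qquad \alpha_t=e_t(X^{t-1},Y_t;\alpha_{t-1}),\quad t=1,\ldots,n.
\end{equation}
We write $\phi^*$ and $R^*$ for $\alpha_n$ and $R_0$ if $\M f=\underline f$, and $\phi^\nu$ and $R^\nu$ if $\M f=f^\nu$.

\begin{theorem}\label{th:minimax}
Consider the testing problem (\ref{eq:problem}), with any $n\ge1$ and $\alpha\in(0,1)$.

1. The test $\phi^*$ is similar and minimax, and $\rho(\phi^*)=R^*(\alpha)$.

2. For every $\nu$, the test $\phi^\nu$ is similar and is most powerful against $P_1^\nu$ among all level-$\alpha$ tests. Its power against $P_1^\nu$ is $R^\nu(\alpha)$.
\end{theorem}

Next we determine when one test attains the envelope $R^\nu(\alpha)$ for all $\nu$. A censored likelihood test ranks all samples by $T$. Uniform optimality requires this ranking only for pairs of samples whose first difference survives the censoring. We call $\phi$ {\sl ordered} if for each $t$ and a.e.\ pair $x=(h,x_t,\ldots,x_n)$, $x'=(h,x_t',\ldots,x_n')$ with censored values $y_t\ne y_t'$,
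\begin{equation}\label{eq:ordered}
T(x)>T(x')\quad\Longrightarrow\quad\phi(x)=1\ \text{ or }\ \phi(x')=0 .
\end{equation}
Here ``a.e.'' refers to $\mu^{\otimes(t-1)}\otimes\mu^{\otimes2(n-t+1)}$.

\begin{theorem}\label{th:ump}
Consider the testing problem (\ref{eq:problem}), with any $n\ge1$ and $\alpha\in(0,1)$.

1. A test is UMP of level $\alpha$ if and only if it is similar and ordered.

2. A UMP test of level $\alpha$ exists if and only if $\phi^\kappa$ is ordered. In this case $\phi^\kappa$ is UMP.
\end{theorem}

The next result relates Theorem~\ref{th:ump} to earlier work. Its first part is in essence the lemma of \citet{punder}, and can also be obtained from the argument of \citet{fraser}. The second part is a converse.

\begin{prop}\label{prop:threshold}
1. A similar censored likelihood test is UMP. It remains so if $\nu$ is restricted to an arbitrary subset, the same under both hypotheses.

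2. Suppose that $\mu(A_1)>0$, and that under $\mu^{\otimes n}$ the conditional laws of $T$ given $X_1\in A_1$ and given $X_1\notin A_1$ have the same interval as their support. Then every UMP test is a censored likelihood test. Moreover, UMP tests exist at all levels if and only if the law of $T$ under $P_0^\nu$ does not depend on $\nu$.
\end{prop}

If forecasts and regions do not depend on the values of past censored observations, the law of $T$ is free of $\nu$ under both hypotheses. The similar censored likelihood test is then UMP with constant power on $H_1$, so $\phi^*$ is UMP as well. By the necessity part of the Neyman--Pearson lemma, the two tests agree a.e.\ outside $\{T=c\}$. Thus $\phi^*$ reduces to the test of \citet{hk} in their setting.

\begin{example*}
Let $p_{j,t}$ be the $N(\vartheta x_{t-1}+j,1)$ density with $\vartheta\ne1$, let $A_t=\{|x|\ge1\}$ and $n\ge3$. For $|x_{n-1}|,|x_n|>1$, the score difference is $(1-\vartheta)x_{n-1}+x_n$ plus a function of $x^{n-2}$. Hence both supports in Proposition~\ref{prop:threshold} equal $\R$.\hfill$\diamond$
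\end{example*}

One can always keep the statistic $T$ and choose the critical value for the worst case. To measure the cost, let $\err_0(\phi)=\sup_\nu E_0^\nu\phi$ and $\err_1(\phi)=1-\rho(\phi)$.

\begin{theorem}\label{th:loss}
1. Let $\phi$ be a censored likelihood test with $\err_0(\phi),\err_1(\phi)>0$. Then every test $\psi$ satisfies
\begin{equation}\label{eq:factor}
\frac{\err_0(\psi)}{\err_0(\phi)}+\frac{\err_1(\psi)}{\err_1(\phi)}\ge1 .
\end{equation}
This is sharp: for every $\theta\in[0,1]$ the two ratios can be arbitrarily close to $\theta$ and $1-\theta$, with $\err_0(\phi)=\alpha$.

2. For every $\alpha\in(0,1)$ and $\eps>0$ there is a problem (\ref{eq:problem}) with $n=2$ which admits a UMP test with $\rho\ge1-\eps$, while every censored likelihood test of level $\alpha$ has $\rho\le\eps$.
\end{theorem}

\section{Illustration with GARCH forecasts}\label{sec:garch}

In their application, \citet{hk} compare GARCH(1,1) forecasts with normal and $t$ innovations on regions $(-\infty,r]$. We treat this comparison for centred returns and a common volatility
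\[ \sigma_{t+1}^2=\omega+aX_t^2+b\sigma_t^2,\qquad \omega>0,\ a>0,\ b\ge0,\ \sigma_1^2\ge\omega,\]
where $\omega,a,b,\sigma_1$ are given. Forecast $j$ has Lebesgue density $q_j(x/\sigma_t)/\sigma_t$. Here $q_0$ is the standard normal density, and $q_1$ is the $t$ density with $d>2$ degrees of freedom, scaled to unit variance. Let $F_0,F_1$ be the distribution functions and put
\[ g(z)=\log\frac{q_1(z)}{q_0(z)},\qquad g_*(s)=\log\frac{1-F_1(s)}{1-F_0(s)},\qquad \lambda(z,s)=\begin{cases}g(z),&z\le s,\\ g_*(s),&z>s.\end{cases}\]
For $A_t=(-\infty,r]$ we have $T=\sum_t\lambda(z_t,s_t)$, where $z_t=X_t/\sigma_t$ and $s_t=r/\sigma_t$. We introduce a second volatility, which does not react to censored observations, and the corresponding statistic:
\[ \tilde\sigma_1=\sigma_1,\qquad \tilde s_t=r/\tilde\sigma_t,\qquad \tilde\sigma_{t+1}^2=\omega+\big(az_t^2\,1\{z_t\le\tilde s_t\}+b\big)\tilde\sigma_t^2,\qquad \tilde T=\sum_{t=1}^n\lambda(z_t,\tilde s_t).\]
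Thus $\tilde T$ is the censored likelihood score difference for the regions $(-\infty,r\sigma_t/\tilde\sigma_t]$, which are contained in $A_t$ if $r\le0$.

\begin{theorem}\label{th:garch}
1. If $A_t=(-\infty,s\sigma_t]$ for a constant $s$, then at every level there is a censored likelihood test which is UMP.

2. Let $A_t=(-\infty,r]$ with $r<0$. Under every law in $H_j$, the statistic $\tilde T$ has the distribution which it has for independent $z_1,\ldots,z_n$ with density $q_j$. The size-$\alpha$ test which rejects for large values of $\tilde T$ is similar and minimax.

3. Suppose in addition to 2.\ that $3a+b\ge1$. There are numbers $\bar\alpha_n>0$, $n\ge3$, with $\bar\alpha_n\to1$, such that for every $\alpha<\bar\alpha_n$ no UMP test exists and no censored likelihood test based on $T$ is minimax.
\end{theorem}

The condition $3a+b\ge1$ holds for persistent volatility, for instance for $a=0.1$ and $b=0.85$. The critical value in part 2 can be obtained by simulating independent standard normal variables.

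\section{Discussion and conclusions}\label{sec:discuss}

By (\ref{eq:lr}), the censored likelihood ratio is the right statistic when the behaviour outside the region is known. When it is unknown and influences later forecasts, the level has to be distributed over the possible futures before the value of a censored observation is used. The recursions (\ref{eq:backward}) and (\ref{eq:forward}) do this optimally.

The choice of region matters as well. In the GARCH example a value-at-risk threshold $s\sigma_t$ preserves uniform optimality. A fixed negative threshold can destroy it, and minimax optimality is then restored by shrinking the region.

Our results concern one-step forecasts and indicator weights, under the hypothesis that one forecast is correct on the region. We have not addressed the numerical solution of (\ref{eq:backward}), which may be demanding if the forecasts depend on the past through a state of high dimension.

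\section{Proofs}\label{sec:proofs}

Let $\cR$ be the class of continuous, concave, nondecreasing functions $R$ on $[0,1]$ with $R(0)=0$ and $R(1)=1$.

\begin{lemma}\label{lem:step}
The functions $R_t$, $G_t$ and $e_t$ are well defined and measurable, and $R_t(x^t;\cdot)$ and $G_t(h,y;\cdot)$ belong to $\cR$. For all $h$ and $u$,
\begin{equation}\label{eq:step}
\int e_t(h,y;u)\,Q_{0,t}(dy|h)=u,\qquad \int G_t\big(h,y;e_t(h,y;u)\big)\,Q_{1,t}(dy|h)=R_{t-1}(h;u).
\end{equation}
\end{lemma}

\begin{proof}[{\sl Proof of Lemma \ref{lem:step}}]
We use backward induction, and assume the claims for $R_t$. Essential infima and averages preserve measurability, concavity, monotonicity and the values at $0$ and $1$. So continuity of $G_t$ needs to be checked only at $0$. For an average it follows from dominated convergence, and the essential infimum is bounded by the $\kappa$-average. Hence $G_t(h,y;\cdot)\in\cR$, the function $\Lambda_t$ is nonincreasing in $v$, and
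\[ \ell_t(h,y)\,G_t(h,y;u)=\int_0^u\Lambda_t(h,y,v)\,dv .\]
In particular $\int\Lambda_t\,dm=1$.

Fix $h$. Given $e$ as in (\ref{eq:backward}), the test $\psi(y,v)=1\{v\le e(y)\}$ has $\int\psi\,dm=\int e\,dQ_{0,t}$, and the objective in (\ref{eq:backward}) equals $\int\psi\Lambda_t\,dm$. By the Neyman--Pearson lemma, the objective is therefore at most $\int\psi_u\Lambda_t\,dm$, where $\psi_u$ is the integrand in (\ref{eq:allocation}).

For fixed $y$, the sets $\{\Lambda_t>k\}$ and $\{\Lambda_t=k\}$ are, up to endpoints, adjacent intervals $(0,v_1)$ and $(v_1,v_2)$. Thus $e_t=v_1+\gamma(v_2-v_1)$, and since $\Lambda_t$ is constant on the second interval, $\int_0^{e_t}\Lambda_t\,dv=\int_0^1\psi_u\Lambda_t\,dv$. So $e_t$ attains the bound, which proves (\ref{eq:step}).

It follows that $R_{t-1}(h;u)$ is the maximal power at level $u$ for testing $m$ against the absolutely continuous law $\Lambda_t\,dm$. As a function of $u$ this belongs to $\cR$. Finally, $k$ and $\gamma$ are measurable in $(h,u)$, hence so are $e_t$ and $R_{t-1}$.
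\end{proof}

\begin{lemma}\label{lem:dp}
Let $f:\cX^n\to\R$ be bounded and $j\in\{0,1\}$. Define
\[ f_n=f,\qquad f_{t-1}(h)=\int\overline{f_t}(h,y)\,Q_{j,t}(dy|h),\qquad \Delta_t(h,y)=\overline{f_t}(h,y)-f_{t-1}(h).\]
1. We have $f_0=\sup_\nu E_j^\nu f$.\\
2. If $E_j^\kappa f=f_0$, then $f=f_0+\sum_t\Delta_t(X^{t-1},Y_t)$ a.e., and $E_j^\nu f=f_0$ for all $\nu$.\\
3. For each level-$\alpha$ test $\phi$ there is a similar test $\tilde\phi$ with $\tilde\phi\ge\phi$ a.e.
\end{lemma}

\begin{proof}[{\sl Proof of Lemma \ref{lem:dp}}]
By telescoping,
\begin{equation}\label{eq:telescope}
f=f_0+\sum_{t=1}^n\Delta_t(X^{t-1},Y_t)-\sum_{t=1}^n\big(\overline{f_t}(X^{t-1},Y_t)-f_t(X^t)\big).
\end{equation}
The terms of the first sum have mean zero under each $P_j^\nu$, and those of the second are nonnegative a.e.

Ad 1. By (\ref{eq:telescope}), $E_j^\nu f\le f_0$. If $\nu_t(\cdot|h)$ is the normalized indicator of $\{x\notin A_t(h):f_t(h,x)>\overline{f_t}(h,*)-\eps\}$, then $E_j^\nu f\ge f_0-n\eps$.

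Ad 2. The second sum in (\ref{eq:telescope}) has mean zero under $P_j^\kappa$, so it vanishes a.e.

Ad 3. Take $f=\phi$ and $j=0$, so that $f_0\le\alpha$. Let $N_0=\alpha$. If $f_{t-1}\le N_{t-1}$ and $f_{t-1}<1$, put
\[ N_t=\overline{f_t}+\big(1-\overline{f_t}\big)\frac{N_{t-1}-f_{t-1}}{1-f_{t-1}},\]
and otherwise put $N_t=N_{t-1}$. Then $N_t\in[0,1]$ is a function of $(X^{t-1},Y_t)$ with $\int N_t\,dQ_{0,t}=N_{t-1}$, and $N_t\ge f_t$ a.e.\ by induction. Take $\tilde\phi=N_n$.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:minimax}}]
We prove both parts together. Since $\alpha_t$ is a function of $(X^{t-1},Y_t)$, the first identity in (\ref{eq:step}) shows that $(\alpha_t)$ is a martingale under every law in $H_0$. So $\alpha_n$ is similar.

Under $P_1^\nu$, the conditional mean of $R_t(X^t;\alpha_t)$ given $(X^{t-1},Y_t)$ is at least $G_t(X^{t-1},Y_t;\alpha_t)$. This holds for every $\nu$ in part 1, and for the given $\nu$ in part 2. By the second identity in (\ref{eq:step}), $R_t(X^t;\alpha_t)$ is a submartingale. Hence $E_1^\nu\alpha_n\ge R_0(\alpha)$.

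Now let $\phi$ be any level-$\alpha$ test, and let $f_t$ be as in Lemma~\ref{lem:dp} for $f=\phi$ and $j=0$. Put $b_n=\phi$ and $b_{t-1}=\int\M b_t\,dQ_{1,t}$. In part 1 we have $b_0=\rho(\phi)$, by Lemma~\ref{lem:dp} for $-\phi$ and $j=1$. In part 2 we have $b_0=E_1^\nu\phi$. We claim that
\[ b_t(x^t)\le R_t\big(x^t;f_t(x^t)\big)\qquad\text{for all }t\text{ and }x^t.\]
For $t=n$ this is an equality. Assume it for $t$ and fix $h$. As $R_t$ is nondecreasing in $u$, we have $b_t(h,x)\le R_t(h,x;\overline{f_t}(h,*))$ for a.e.\ $x\notin A_t(h)$. Therefore
\[ \M b_t(h,y)\le G_t\big(h,y;\overline{f_t}(h,y)\big)\]
for $y=*$, and for $y\in A_t(h)$ this is the induction hypothesis. The function $e=\overline{f_t}(h,\cdot)$ is feasible in (\ref{eq:backward}) for $u=f_{t-1}(h)$, which gives the claim for $t-1$. Thus $b_0\le R_0(f_0)\le R_0(\alpha)$.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:ump}}]
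We first restate (\ref{eq:ordered}). With respect to the conditional law of $P_0^\kappa$ given $X^{t-1}=h$, $Y_t=y$, let $\acc_t(h,y)$ be the essential supremum of $T$ on $\{\phi<1\}$, and let $\rej_t(h,y)$ be the essential infimum of $T$ on $\{\phi>0\}$. We use $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. For a.e.\ $x$ and all $t$,
\begin{equation}\label{eq:accrej}
\phi(x)<1\ \Rightarrow\ T(x)\le\acc_t(x^{t-1},y_t),\qquad \phi(x)>0\ \Rightarrow\ T(x)\ge\rej_t(x^{t-1},y_t).
\end{equation}
Independent continuations of $(h,y)$ and $(h,y')$ violate (\ref{eq:ordered}) with positive probability exactly if $\acc_t(h,y)>\rej_t(h,y')$. By Fubini's theorem, $\phi$ is thus ordered if and only if for every $t$
\begin{equation}\label{eq:ordered2}
\acc_t(h,y)\le\rej_t(h,y')
\end{equation}
for almost all $(h,y,y')$ with $y\ne y'$, under $\mu^{\otimes(t-1)}(dh)\,Q_{0,t}(dy|h)\,Q_{0,t}(dy'|h)$.

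\smallskip
Ad 1., sufficiency. Let $\phi$ be similar and ordered, let $\psi$ have level $\alpha$, and fix $\nu$. By Lemma~\ref{lem:dp}, 3., we may assume that $\psi$ is similar. Then $f=\psi-\phi$ has mean zero on all of $H_0$. By Lemma~\ref{lem:dp}, 2.,
\begin{equation}\label{eq:repr}
f=\sum_t\Delta_t(X^{t-1},Y_t)\ \text{ a.e.},\qquad\text{where }\int\Delta_t(h,y)\,Q_{0,t}(dy|h)=0 .
\end{equation}

A Markov kernel into a Polish space can be realized as a measurable function of its argument and a uniform variable \citep[Lemma 3.22]{kallenberg}. Let $U=(U_1,\ldots,U_n)$ be independent uniform variables, and choose $\zeta_t$ such that $\zeta_t(h,U_t)$ has density $\nu_t(\cdot|h)$. Given $U$, generate $X$ recursively: draw $Y_t$ from $Q_{0,t}(\cdot|X^{t-1})$, and set $X_t=Y_t$ if $Y_t\ne*$ and $X_t=\zeta_t(X^{t-1},U_t)$ otherwise. Let $X'$ be a conditionally independent copy given $U$. Both $X$ and $X'$ have law $P_0^\nu$, and $Y_t$, $Y_t'$ are almost surely their censored values. By (\ref{eq:repr}), $E[f(X)|U]=0$, so we may put
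\[ D=E[f^+(X)|U]=E[f^-(X)|U].\]

Suppose that $f(X)>0>f(X')$. Then $\phi(X)<1$, $\phi(X')>0$ and $X\ne X'$. At the first time $t$ with $X_t\ne X_t'$ we have $Y_t\ne Y_t'$, because $X_t$ is a function of $(X^{t-1},Y_t,U_t)$. For each fixed $t$, the law of $(X^{t-1},Y_t,Y_t')$ on the event $\{X^{t-1}=X'^{\,t-1}\}$ is absolutely continuous with respect to the measure in (\ref{eq:ordered2}). Hence (\ref{eq:accrej}) and (\ref{eq:ordered2}) give $T(X)\le T(X')$, outside a null set. We have shown that
\[ f^+(X)\,f^-(X')\,\big(e^{T(X)}-e^{T(X')}\big)\le0\quad\text{almost surely.}\]
Conditioning on $U$ yields $D\cdot E[f(X)e^{T(X)}|U]\le0$. On $\{D=0\}$ we have $f(X)=0$ almost surely. Therefore $E[f(X)e^{T(X)}]\le0$, which by (\ref{eq:lr}) means $E_1^\nu\psi\le E_1^\nu\phi$.

\smallskip
Ad 1., necessity. Let $\phi$ be UMP. The test $\tilde\phi\ge\phi$ of Lemma~\ref{lem:dp}, 3., cannot have larger power against $P_1^\kappa$. So $\phi=\tilde\phi$ a.e., and $\phi$ is similar.

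Suppose that (\ref{eq:ordered2}) fails at time $\tau$. Countably many Borel sets separate the points of $\cX\cup\{*\}$. Hence there are a Borel set $B$, a rational $c$ and $\eps>0$ such that both
\[ D^1=\{Y_\tau\in B,\ T>c,\ \phi\le1-\eps\}\quad\text{and}\quad D^2=\{Y_\tau\notin B,\ T<c,\ \phi\ge\eps\}\]
have positive $P_0^\kappa$-probability given $X^{\tau-1}=h$, for all $h$ in a set of positive measure. We shall move rejection probability from $D^2$ to $D^1$ without violating the level for any $\nu$.

For $i=1,2$ let $w_n^i=1_{D^i}$, and define backwards in $t$
\[ \hat w_t^i=\tfrac12\,\overline{w_t^i},\qquad v_{t-1}^i=\int\hat w_t^i\,dQ_{0,t},\qquad w_{t-1}^i=\begin{cases}v_{t-1}^i,&t\ne\tau,\\ \min(v_{t-1}^1,v_{t-1}^2),&t=\tau.\end{cases}\]
Then $w_t^1=w_t^2$ for $t<\tau$. Since $v_{t-1}^i\ge\frac12E_0^\kappa[w_t^i|X^{t-1}]$, the common value $w_0$ is positive. Let
\[ K_t(h)=\big\{x\notin A_t(h):\ w_t^i(h,x)\ge\hat w_t^i(h,*)\ \text{ for }i=1,2\big\}.\]
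Each of the two conditions defines a set of positive measure. For $t<\tau$ they coincide. For $t\ge\tau$ one of them is void: the value of $y_\tau$ is the same for all $(h,x)$ with $x\notin A_t(h)$, so one of the functions $w_t^i(h,\cdot)$ vanishes on $A_t(h)^c$. Thus $\mu(K_t(h))>0$ for all $t$ and $h$. Let $K$ be the set of samples with $x_t\in A_t\cup K_t$ for all $t$. On $K$ we have $\hat w_t^i(x^{t-1},y_t)\le w_t^i(x^t)$.

Put $N_0^i=w_0$ and $N_t^i=N_{t-1}^i\,\hat w_t^i/v_{t-1}^i$, where the ratio is read as $1$ if $v_{t-1}^i=0$. These are nonnegative martingales under every law in $H_0$. We claim that $N_t^i\le w_t^i$ on $K$. Indeed, if $N_{t-1}^i\le w_{t-1}^i\le v_{t-1}^i$, then either $v_{t-1}^i=0$ and $N_t^i=0$, or $N_t^i\le\hat w_t^i\le w_t^i$. In particular $N_n^i\le1_{D^i}$ on $K$, so that
\[ \psi=\big(\phi+\eps N_n^1-\eps N_n^2\big)\,1_K\]
takes values in $[0,1]$.

If each $\nu_t$ is concentrated on $K_t$, then $P_j^\nu(K)=1$ and $E_0^\nu\psi=\alpha$. Moreover,
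\begin{equation}\label{eq:gain}
E_1^\nu(\psi-\phi)=\eps\,E_0^\nu\big[(N_n^1-N_n^2)e^T\big]>\eps\,(e^cw_0-e^cw_0)=0 .
\end{equation}
For arbitrary $\nu$, let $\nu_t'=\big(\nu_t+\mu(K_t)^{-1}\int_{K_t^c}\nu_t\,d\mu\big)1_{K_t}$. On $K$, the density of $P_0^\nu$ is at most that of $P_0^{\nu'}$. Hence $E_0^\nu\psi\le E_0^{\nu'}\psi=\alpha$. So $\psi$ has level $\alpha$, and (\ref{eq:gain}) contradicts the optimality of $\phi$.

\smallskip
Ad 2. If $\phi^\kappa$ is ordered, it is UMP by part 1 and Theorem~\ref{th:minimax}. Conversely, let $\phi$ be UMP and $f=\phi^\kappa-\phi$. Then $E_1^\nu f\le0$ for all $\nu$, with equality at $\kappa$ by Theorem~\ref{th:minimax}. By Lemma~\ref{lem:dp}, 2., equality holds for all $\nu$. Thus $\phi^\kappa$ is UMP, and it is ordered by part 1.
\end{proof}

\begin{proof}[{\sl Proof of Proposition \ref{prop:threshold}}]
Ad 1. By (\ref{eq:lr}), for each $\nu$ the test is a Neyman--Pearson test of size $\alpha$ for $P_0^\nu$ against $P_1^\nu$, and every competing test has size at most $\alpha$ under $P_0^\nu$.

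Ad 2. Let $\phi$ be UMP. On $\{X_1\in A_1\}$, let $\acc$ be the essential supremum of $T$ where $\phi<1$, and $\rej$ its essential infimum where $\phi>0$. Define $\acc'$ and $\rej'$ in the same way on $\{X_1\notin A_1\}$. By Theorem~\ref{th:ump} and (\ref{eq:ordered}) for $t=1$, we have $\acc\le\rej'$ and $\acc'\le\rej$.

Suppose that $\rej<\acc$. The interval $(\rej,\acc)$ then lies in the common support, so $\{X_1\notin A_1,\ \rej<T<\acc\}$ has positive measure. On this set $\acc'<T<\rej'$, which forces both $\phi=1$ and $\phi=0$ a.e. Hence $\acc\le\rej$, and by symmetry $\acc'\le\rej'$. With $c=\max(\acc,\acc')$ we obtain $\phi=1$ a.e.\ on $\{T>c\}$ and $\phi=0$ a.e.\ on $\{T<c\}$. As $\phi$ is similar and $0<\alpha<1$, the constant $c$ is finite, and it is a $(1-\alpha)$-quantile of $T$ under every $P_0^\nu$.

If this holds for all $\alpha$, the quantile functions of any two of these laws agree outside a countable set, so the laws coincide. The converse follows from part 1.
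\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:loss}}]
Let $c$ be the critical value of $\phi$ and $C=e^c\err_0(\psi)+\err_1(\psi)$. By (\ref{eq:lr}), for each $\nu$,
\[ e^cE_0^\nu\phi+E_1^\nu(1-\phi)=E_0^\nu\min(e^c,e^T)\le e^cE_0^\nu\psi+E_1^\nu(1-\psi)\le C .\]
Hence $\err_0(\phi)\le e^{-c}C$ and $\err_1(\phi)\le C$, which gives (\ref{eq:factor}).

For the remaining claims let $\cX=\{1,2,3\}$ and $A_1=A_2=\{1\}$. Take $\delta>0$ so small that $\alpha'=\alpha/(1-\delta)<1-2\delta$, and set
\[ P_{0,1}(\{1\})=P_{1,1}(\{1\})=\delta,\qquad P_{0,2}(\{1\}|x_1)=\alpha',\qquad P_{1,2}(\{1\}|x_1)=\begin{cases}1-\delta,&x_1\ne3,\\1-2\delta,&x_1=3.\end{cases}\]
Then $T>0$ exactly if $x_2=1$, and $T$ attains its maximum $T_{\max}$ exactly at $(1,1)$ and $(2,1)$.

If $\nu_1$ is concentrated at $2$, then $P_0^\nu(T=T_{\max})=\alpha'>\alpha$. A censored likelihood test of level $\alpha$ therefore has $c\ge T_{\max}$ and vanishes for $x_1=3$. Its power is at most $\delta$ if $\nu_1$ is concentrated at $3$.

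Now let $\psi_0(1,1)=1$, $\psi_0(2,1)=\psi_0(3,1)=(1-2\delta)/(1-\delta)$, and $\psi_0=0$ otherwise. This test is similar and has $\rho(\psi_0)\ge(1-2\delta)^2$. The implication (\ref{eq:ordered}) fails only for $x=(2,1)$, $x'=(3,1)$, and the first difference of this pair is censored. So $\psi_0$ is ordered, and it is UMP by Theorem~\ref{th:ump}. Letting $\delta\to0$ proves part 2.

Finally, $\phi=(1-\delta)1\{T=T_{\max}\}$ is a censored likelihood test with $\err_0(\phi)=\alpha$ and $\err_1(\phi)\ge1-\delta$. For $\psi=\theta\psi_0$, the ratios in (\ref{eq:factor}) tend to $\theta$ and $1-\theta$ as $\delta\to0$.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:garch}}]
Ad 1. Under $H_0$, the variables $z_t$ censored at $s$ are independent with a fixed law, and $T$ is a function of them. Apply Proposition~\ref{prop:threshold}, 1.

\smallskip
Ad 2. Since $\sigma_{t+1}^2=\omega+(az_t^2+b)\sigma_t^2$, induction gives $\tilde\sigma_t\le\sigma_t$ and thus $\tilde s_t\le s_t$. Under $P_j^\nu$, the conditional density of $z_t$ given the past therefore equals $q_j$ on $(-\infty,\tilde s_t]$. Let $W_t=z_t$ if $z_t\le\tilde s_t$ and $W_t=*$ otherwise. As $\tilde s_t$ is a function of $W^{t-1}$, the law $\tilde P_j$ of $W^n$ is the same as for independent $z_t$ with density $q_j$. Moreover, $\tilde T$ is a function of $W^n$, and $d\tilde P_1=e^{\tilde T}d\tilde P_0$.

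Let $\log k$ be the critical value of the size-$\alpha$ test based on $\tilde T$, so that $0<k<\infty$. This test is similar, and on $H_1$ it has the constant power
\[ \beta=k\alpha+\tilde E_0(e^{\tilde T}-k)^+=k\alpha+1-\tilde E_0\min(e^{\tilde T},k).\]

For $0<\eps\le1$, let $\nu^\eps$ correspond to the uniform distribution on $(0,\eps)$ at all times. We realize $P_0^{\nu^\eps}$ from independent standard normal $\xi_t$ and uniform $U_t$, by setting $X_t=\sigma_t\xi_t$ if $\xi_t\le s_t$ and $X_t=\eps U_t$ otherwise. Then $T=\sum_t\lambda(\xi_t,s_t)$. Let $\tilde\sigma_t(\xi)$, $\tilde s_t(\xi)$ and $\tilde T(\xi)$ be computed with $\xi_t$ in place of $z_t$. Almost surely $\xi_t\ne\tilde s_t(\xi)$ for all $t$. By induction, $\sigma_t\to\tilde\sigma_t(\xi)$ and hence $T\to\tilde T(\xi)$ almost surely as $\eps\to0$.

By (\ref{eq:lr}), every test satisfies $E_1^\nu\phi\le kE_0^\nu\phi+1-E_0^\nu\min(e^T,k)$. Taking $\nu=\nu^\eps$ and using bounded convergence, we get
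\begin{equation}\label{eq:garchbound}
\rho(\phi)\le\beta-k\Big(\alpha-\limsup_{\eps\to0}E_0^{\nu^\eps}\phi\Big).
\end{equation}
In particular $\rho(\phi)\le\beta$ for every level-$\alpha$ test.

\smallskip
Ad 3. We begin with some properties of $g$. The density $q_1$ is a nondegenerate mixture of centred normal densities whose variances have mean one, so $g(0)>0$ by Jensen's inequality. Further,
\[ g'(z)=\frac{z(z^2-3)}{d-2+z^2}.\]
Thus $g$ is even, has finite level sets, attains its minimum $g_{\min}$ at $\pm\sqrt3$, and tends to infinity with $|z|$. Since $e^{g_*}$ is an average of values of $e^g$, also $g_*\ge g_{\min}$.

As $s$ decreases from $0$ to $-\infty$, the integral $\int_s^\infty(q_1-e^{g(0)}q_0)\,dz$ first decreases and then increases. It is negative at both ends, hence throughout. This means that $g_*(s)<g(0)$ for $s\le0$, and therefore
\[ \bar g:=\max\{g_*(s):r/\sqrt\omega\le s\le0\}<g(0).\]
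All thresholds $s_t$ lie in the interval $[r/\sqrt\omega,0]$.

Fix $L>\max(\sqrt3,|r|/\sqrt\omega)$ with $3a\omega L^2>r^2$ and $g(L)\ge g_{\min}+1$, and set
\[ c_n=g(L)+2g(0)+(n-3)g_{\min},\qquad\bar\alpha_n=P_0^\kappa(T>c_n).\]
Since $T\to\infty$ as $x_1\to-\infty$, uniformly in the other coordinates, $\bar\alpha_n>0$. Moreover, $T-ng_{\min}$ is at least the number of $t$ with $z_t\le-L$. Under $H_0$ this number is binomial with parameters $n$ and $F_0(-L)$. As $c_n-ng_{\min}$ is constant, $\bar\alpha_n\to1$.

Let $\alpha<\bar\alpha_n$, and let $\phi$ be a level-$\alpha$ test which is either UMP or a censored likelihood test. We show that $\phi$ is not minimax. This proves both assertions, since a UMP test is minimax.

First, there is $c<\infty$ such that
\begin{equation}\label{eq:form}
\phi=1\ \text{ a.e.\ on }\{T>c\},\qquad\phi=0\ \text{ a.e.\ on }\{T<c,\ x_1\le r\}.
\end{equation}
Only the UMP case needs an argument. Let $c$ be the essential infimum of $T$ on $\{\phi>0,\ x_1\le r\}$. As $\mu$ has no atoms, a.e.\ pair with $x_1\le r$ or $x_1'\le r$ has $y_1\ne y_1'$. So (\ref{eq:form}) follows from Theorem~\ref{th:ump} and (\ref{eq:ordered}) for $t=1$. If $c=\infty$, then $\phi=0$ a.e.\ on $\{x_1\le r\}$, where $T$ is essentially unbounded above. Then (\ref{eq:ordered}) forces $\phi=0$ a.e., although $\phi$ is similar. Thus $c<\infty$. In either case $P_0^\kappa(T>c)\le\alpha<\bar\alpha_n$, so that $c>c_n$.

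Next consider samples with $z_1\le-L$, with $z_t=-\sqrt3$ for $2\le t\le n-2$, and with $x_{n-1}>r$. Because $3a+b\ge1$, we have $\sigma_t^2\ge\sigma_2^2\ge a\omega L^2$ for $2\le t\le n-2$. Hence $x_t<r$ for all $t\le n-2$. The sum of the first $n-1$ score differences is
\[ T_{n-1}=g(z_1)+(n-3)g_{\min}+g_*(s_{n-1}),\]
whatever the value of $x_{n-1}>r$. It is continuous in $z_1$, is smaller than $c-g(0)$ at $z_1=-L$, and tends to infinity as $z_1\to-\infty$. By the intermediate value theorem and continuity, there is a nonempty open set $O\subset(-\infty,r)^{n-2}$ such that
\[ \bar g<c-T_{n-1}<g(0)\qquad\text{for }x^{n-2}\in O,\ x_{n-1}>r .\]
For such histories a censored last observation gives $T<c$. By (\ref{eq:form}), the conditional mean of $\phi$ given $x^{n-1}$ under any law in $H_0$ is therefore a.e.\ equal to
\[ \pi(x^{n-2},x_{n-1})=\int_{-\infty}^{s_n}1\{g(z)>c-T_{n-1}\}\,q_0(z)\,dz .\]
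On $x_{n-1}>0$, the threshold $s_n$ increases strictly to $0$, and $g>c-T_{n-1}$ near $0$. So $\pi$ is nondecreasing in $x_{n-1}>0$, and strictly increasing for large $x_{n-1}$.

Now modify $\nu^\eps$ at time $n-1$ for $x^{n-2}\in O$, replacing the uniform distribution by the one with Lebesgue density $e^{1-x}1\{x>1\}$. This increases the null expectation of $\phi$ by at least
\[ \eta=E_0^{\nu^\eps}\Big[1_O(X^{n-2})\,\big(1-F_0(s_{n-1})\big)\int_1^\infty\big(\pi(X^{n-2},x)-\pi(X^{n-2},1)\big)e^{1-x}\,dx\Big]>0 .\]
No coordinate of a point in $O$ is censored, so $\eta$ does not depend on $\eps$. Since $\phi$ has level $\alpha$, we conclude that $E_0^{\nu^\eps}\phi\le\alpha-\eta$ for all $\eps$. By (\ref{eq:garchbound}), $\rho(\phi)\le\beta-k\eta<\beta$.
\end{proof}

\end{document}
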